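# Does the Bound Hold for Your Task? Minimax Individual Coverage from a Budget of Reruns

Claude

*Autonomous unpublished manuscript*

## Abstract

Online predictive bounds on an agent's time-to-success are calibrated on average over tasks, so they can be badly wrong on many particular tasks. We show how to control each task's own miscoverage probability $m_t$ when the evaluator can rerun tasks independently, and we determine the budget this takes. Tasks arrive adversarially, each with $K$ candidate bounds. The evaluator has $B$ reruns, at most one per task on average. It must also be tight: with probability $1-\delta$, it never exceeds any given candidate that is correct on every task.

For $\alpha\le1/4$, fixed $\delta\le1/10$ and $B\gtrsim K$, the minimax average of $(m_t-\alpha)_+$ is of order $\sqrt{\alpha K/B}+K/B$. This is also the minimax rate of the *marginal* coverage deficit under the same requirements. More generally, one explicit integral gives the minimax rate, up to constants, for every convex penalty on individual undercoverage. If the evaluator may exceed a correct candidate on a fraction $\gamma\le1/32$ of tasks, then $K$ is replaced by $\log(1+\gamma K)/\gamma$. Our method, `RACE`, attains these rates under a hard budget by using the cost of its own audits as calibration feedback.

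## 1 Introduction

Before handing a task to an AI agent, a user would like an upper predictive bound (UPB) on the number of interactions it will need. Lotan, Feldman and Romano [1] construct such bounds online, paying for feedback from a limited evaluation budget. Let $m_t$ be the probability that the bound for task $t$ is too small. Their guarantee concerns the average of $m_1,\dots,m_T$.

An average says little to a single user. At level $\alpha=0.1$, consider bounds that always fail on a tenth of the tasks and never fail on the others. They are perfectly calibrated on average, yet a tenth of the users always receive a wrong bound. The discussion in [1] names individualized coverage as a future direction. The obstacle is well known: distribution-free conditional coverage is impossible without uninformative predictions [2, 3, 4].

That impossibility assumes one outcome per input. An agent is a program, and an evaluator with a sandbox can run it again on the same task. The question then becomes one of cost. Measuring one $m_t$ to accuracy $\varepsilon$ takes about $\alpha/\varepsilon^2$ reruns. This is already the whole budget needed for marginal coverage, and different tasks may have nothing in common.

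We therefore ask: *How much more **budget** does individual coverage require than marginal coverage? How should that budget be **divided** between examining many tasks and examining each task closely?*

### 1.1 Our Contribution

We introduce *Rerun Audits for Conditional covErage* (`RACE`). The following results hold in the setting of Section 1.2.

- **Individual coverage at the marginal rate.** Consider methods that, with fixed confidence, never exceed a correct candidate. Among them, the average individual deficit and the marginal deficit have the same minimax rate (Theorem 4). Methods with one run per task cannot make the individual deficit vanish. Methods with a fixed number of reruns per audited task lose a polynomial factor (Proposition 5).
- **The minimax law for every convex penalty.** At fixed confidence, our upper and lower bounds match up to constants in the penalty, the budget, the level $\alpha$, the number of candidates and the tightness requirement (Theorem 3).
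- **Calibration driven by cost.** `RACE` uses no inverse-probability weights and no model of the agent. Its budget holds on every sample path, and its guarantees hold against adaptive streams (Theorem 2).

### 1.2 Problem Setup

In round $t=1,\dots,T$, nature chooses a task, knowing the entire past. A task consists of a context $X_t$ and a law $P_t$ on $\{1,2,\dots,\infty\}$ for its time-to-success. The evaluator sees $X_t$ and finite candidate bounds $U_t^1,\dots,U_t^K$, but not $P_t$. The candidates may be the quantile levels of one model or the outputs of unrelated predictors. The evaluator issues $U_t\in[0,\infty]$. The miscoverage probabilities are
$$m_t=P_t\big((U_t,\infty]\big),\qquad m_t^k=P_t\big((U_t^k,\infty]\big).$$

**Assumption (independent reruns).** Once $U_t$ has been issued, the evaluator may rerun task $t$. Each rerun is a fresh draw from $P_t$.

This assumption is what we add to [1], where a single trajectory is continued. A method has *budget $B$* if it always makes at most $B$ reruns. `RACE` reruns only the current task and censors each rerun at $U_t$. If the candidates are at most an integer $d_{\max}$, it therefore uses at most $Bd_{\max}$ interactions. Our lower bounds also allow uncensored reruns of all earlier tasks. As in the experiments of [1], users' own runs supply no free feedback.

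**Individual coverage.** A *penalty* is a convex function $\varphi:[0,1]\to[0,\infty)$ that vanishes on $[0,\alpha]$ and has $\varphi(1)>0$. We seek to minimize
$$\mathcal E_\varphi=\frac1T\sum_{t=1}^T\varphi(m_t).$$
The choice $\varphi(m)=(m-\alpha)_+$ gives the *individual deficit*, in which overcoverage on one task cannot offset undercoverage on another. It dominates the *marginal deficit* $(T^{-1}\sum_tm_t-\alpha)_+$.

**Tightness.** Infinite bounds incur no penalty, so we also require informative bounds. Candidate $k$ is *valid* if $m_t^k\le\alpha$ for every $t$. Let $O_k=\#\{t:U_t>U_t^k\}$. A method is *$(\gamma,\delta)$-tight* if, on every stream and for every $k$,
$$\mathbb P(k\text{ is valid and }O_k>\gamma T)\le\delta.$$
For example, suppose one candidate is the true conditional quantile. With probability $1-\delta$, a $(0,\delta)$-tight method never exceeds it.

We take $\gamma T$ to be an integer and write
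$$\ell=\log\frac1\delta,\qquad \kappa=\frac{\log(1+\gamma K)}{\gamma}\quad(\kappa=K\text{ if }\gamma=0).$$
Unless stated otherwise, we assume
$$0<\alpha\le\tfrac14,\qquad 0\le\gamma\le\tfrac1{32},\qquad 0<\delta\le\tfrac1{10},\qquad 16\kappa\ell\le B\le T.\tag{1}$$
The symbols $c,C$ denote positive universal constants.

## 2 Background

Adaptive conformal inference [5] moves a threshold according to the difference between the error indicator and $\alpha$. `PROBE` [1] replaces the indicator with an augmented inverse-probability estimate that remains unbiased under censoring. Both signals are linear in $m_t$ in expectation. They cannot distinguish a stream with $m_t\equiv\alpha$ from one in which a random fraction $\alpha$ of tasks has $m_t=1$ and the rest have $m_t=0$.

Group-conditional methods [6, 7, 8] impose the same linear condition on a family of groups or features. They give no protection to tasks that the family fails to separate.

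The closest work is by Lee, Barber and Willett [9]. They observe that repeated measurements give access to nonlinear functions of the conditional miscoverage, and they control its second moment for hierarchically exchangeable data. Their replicates come with the data. Here the evaluator chooses and pays for them, the stream is adversarial, and the penalty vanishes exactly when every task is covered at level $1-\alpha$.

## 3 Proposed Method

`RACE` has two components. The first is an audit whose duration measures undercoverage (Section 3.1). The second is a calibration rule that moves away from candidates with expensive audits (Section 3.2).

### 3.1 Auditing a Task by a Race

Fix a bound with miscoverage probability $m$, a reference level $\theta\ge\alpha$ and an integer cap $N\ge1$. Let $\xi_i$ indicate that the $i$-th rerun exceeds the bound. Alongside it, draw an independent $\zeta_i\sim\mathrm{Bernoulli}(\theta)$. Keep rerunning while the task has strictly more failures than the reference coin:
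$$S_j=\sum_{i\le j}(\xi_i-\zeta_i),\qquad \tau=\min\{j\ge1:S_j\le0\},\qquad W=\min\{\tau,N\}.$$
Define
$$\varepsilon=\max\{\sqrt{\alpha/N},\,1/N\},\qquad \omega(\theta)=1+\frac{\alpha}{\max\{\theta-\alpha,\varepsilon\}}.$$

**Lemma 1 (Duration of a race).** *For all $m\in[0,1]$ and $\theta\in[\alpha,1]$,*
$$N(m-\theta)_+\le\mathbb EW\le3\omega(\theta)+N(2m-\alpha-\theta)_+.$$

For $\theta=\alpha$, a correct bound costs $O(1+\sqrt{\alpha N})$ reruns in expectation. An incorrect bound costs at least $N$ times its deficit. Thus, if most races are short, the bounds must be nearly correct task by task.

To handle a general penalty, we randomize $\theta$. Let $\bar\varphi$ equal zero on $(-\infty,0]$ and $\varphi$ on $[0,1/2]$. On $[1/2,\infty)$, let it be the line through $(1/2,\varphi(1/2))$ and $(1,\varphi(1))$. This function is convex and dominates $\varphi$ on $[0,1]$. Hence
$$\bar\varphi(m)=\int(m-\theta)_+\,d\nu(\theta)$$
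for a measure $\nu$ on $[\alpha,1/2]$ of total mass $0<|\nu|\le2\varphi(1)$. For the individual deficit, $\nu$ is the unit mass at $\alpha$.

### 3.2 Cost-Driven Calibration

Set
$$N=\Big\lfloor\frac B{16\kappa\ell}\Big\rfloor,\qquad\rho=\frac B{2T},\qquad g=\frac\gamma4,\qquad r=\frac1N\int\omega\,d\nu,\qquad\lambda=\frac\rho{24Nr}.$$
Each candidate holds a weight. Candidates that support the issued bound gain weight from the allowance $\rho$ and lose weight in proportion to the audit's cost.

**Algorithm 1 (`RACE`).** Initialize $w_1^k=e$ for every $k$. In round $t$:

1. Set $A_t=1+g\sum_kw_t^k$.
2. If $\sum_kw_t^k<A_t$, issue $U_t=\infty$, set $s_t^k=1$ for all $k$ and $W_t=0$, and go to step 5.
3. Issue the smallest $U_t$ with $\sum_{k:U_t^k\le U_t}w_t^k\ge A_t$. Set $s_t^k=1$ if $U_t^k<U_t$ and $s_t^k=0$ if $U_t^k>U_t$. Give the tied candidates a common value $s_t^k\in(0,1]$ such that $\sum_ks_t^kw_t^k=A_t$.
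4. With probability $\lambda|\nu|$, draw $\theta\sim\nu/|\nu|$, run one race for $U_t$, and let $W_t$ be its duration. Otherwise set $W_t=0$.
5. Update $w_{t+1}^k=w_t^k(1+s_t^ky_t)$, where $y_t=(\rho-W_t)/(2N\ell)$.

Since $\omega\ge1$, we have $\lambda|\nu|\le\rho/24<1$. Since $y_t>-1/2$, the weights stay positive.

### 3.3 Theoretical guarantees

For $n\ge1$, define
$$\mathcal R_\varphi(n)=\frac1n\left[\varphi(1)+\alpha\int_{\sqrt{\alpha/n}}^{\alpha}\frac{\varphi(\alpha+x)}{x^3}\,dx\right],\tag{2}$$
where the integral is zero if $n\le1/\alpha$. Note that $n\mathcal R_\varphi(n)$ is nondecreasing.

**Theorem 2 (Budget, coverage and tightness).** *Under (1), we have $r\le C\ell\,\mathcal R_\varphi(B/\kappa)$. On every adaptive stream, `RACE` satisfies the following.*

1. *It makes at most $B$ reruns.*
2. *$\mathbb E\mathcal E_\varphi\le48r$. With probability at least $1-\delta$, also $\mathcal E_\varphi\le96r$.*
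3. *For each candidate $k$, with probability at least $1-\delta$,*
$$O_k<1+\gamma T+\frac1{6r}\sum_{t=1}^T\bar\varphi(2m_t^k-\alpha).$$
*In particular, `RACE` is $(\gamma,\delta)$-tight.*

Coverage does not require any candidate to be good. Part 3 also applies to imperfect candidates. For the individual deficit, a candidate whose own deficit is $D$ is exceeded on fewer than $1+(\gamma+D/(3r))T$ tasks.

**Theorem 3 (Minimax law).** *Assume (1). For every penalty $\varphi$,*
$$c\,\mathcal R_\varphi(B/\kappa)\ \le\ \inf_{\text{methods}}\ \sup_{\text{streams}}\ \mathbb E\mathcal E_\varphi\ \le\ C\ell\,\mathcal R_\varphi(B/\kappa),$$
*where the infimum is over all $(\gamma,\delta)$-tight methods with budget $B$. The lower bound holds for streams fixed in advance.*

**Theorem 4 (Individual coverage at the marginal rate).** *Assume (1) with $\gamma=0$. Among $(0,\delta)$-tight methods with budget $B$, the minimax expected individual deficit and the minimax expected marginal deficit both lie between*
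$$c\Big(\sqrt{\frac{\alpha K}B}+\frac KB\Big)\qquad\text{and}\qquad C\ell\Big(\sqrt{\frac{\alpha K}B}+\frac KB\Big).$$

The next result shows that this conclusion needs reruns, and that their number must vary between audits.

**Proposition 5 (Simpler designs fail).** *Let $K=1$ and consider a $(0,\delta)$-tight method.*

1. *If it observes at most one run of each task, its worst-case expected individual deficit is at least $0.9\,\alpha(1-\alpha)$.*
2. *Suppose it has budget $B$ and reruns each task either zero times or exactly $J$ times, for a fixed $1\le J\le B$. For every integer $j\ge2$, that deficit is at least $c(\alpha,j)B^{-j/(3j-2)}$, where $c(\alpha,j)>0$.*

At fixed $\alpha$, constant replication thus gives at best $B^{-1/3-o(1)}$, whereas `RACE` gives $B^{-1/2}$. All proofs are in Appendix A.

## 4 Consequences

**Power penalties.** Let $\varphi(m)=(m-\alpha)_+^p$ and $n=B/\kappa$. Evaluating (2) gives the following minimax rates at fixed $\delta$, with constants depending on $p$.

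| Exponent | Minimax value of $\mathbb E\mathcal E_\varphi$ |
|---|---|
| $1\le p<2$ | $(\alpha/n)^{p/2}+1/n$ |
| $p=2$ | $(1+\alpha\log_+(\alpha n))/n$ |
| $p>2$ | $1/n$ |

**All groups at once.** Run `RACE` with $p=2$ and apply Jensen's inequality to Theorem 2. With probability at least $1-\delta$, simultaneously for every nonempty $G\subseteq\{1,\dots,T\}$,
$$\frac1{|G|}\sum_{t\in G}m_t\le\alpha+C\sqrt{\frac{\kappa\ell\,(1+\alpha\log B)}{B|G|/T}}.$$
The denominator is the group's proportional share of the budget. Groups may be chosen after the fact, and their number does not enter the bound.

**Budgets that accrue over time.** The budget in [1] applies to every prefix of the stream. We can enforce such a constraint on every sample path.

**Corollary 6 (Prefix budgets).** *Let $\alpha\le1/4$, $\delta\le1/10$ and $0<\beta\le1$, with $T$ known. There is a $(0,\delta)$-tight method that makes at most $\beta t$ reruns in the first $t$ rounds, for every $t$, and has expected individual deficit at most $C\sqrt{K\ell/(\beta T)}$.*

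An allowance of $C_{\mathrm{task}}\le d_{\max}$ interactions per task corresponds to $\beta=C_{\mathrm{task}}/d_{\max}$.

**Split calibration.** For i.i.d. tasks and nested candidates, the dependence on $K$ disappears. Let $U(x,a)$ be nondecreasing in $a$ over any finite grid, with $U=\infty$ at the top level. Let $D(a)$ be the expectation of $(m-\alpha)_+$ for a fresh task given the bound $U(X,a)$.

Take $n\ge1$ calibration tasks. For each task, run races with $\theta=\alpha$ at all levels, sharing that task's reruns and reference coins. A task's *current level* is the smallest $a$ whose race has ended, or the top level if none has. Spend each of $B$ reruns on a task with the highest current level. Output the highest current level $\hat a$ at the end.

**Proposition 7 (Individual split conformal prediction).** *For i.i.d. tasks, every integer $B\ge1$ and every grid level $a$,*
$$\mathbb ED(\hat a)\le\frac1{n+1},\qquad\mathbb P(\hat a>a)\le n\Big(\frac3B+3\sqrt{\frac\alpha B}+2D(a)\Big).$$

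## 5 Discussion

When tasks can be rerun, controlling the average individual deficit costs the same order of budget as controlling the marginal deficit. Formula (2) gives the cost of stronger penalties. The length of an audit is already an informative statistic, so budget allocation and calibration can be a single mechanism.

The guarantees have limits. They bound an average of task-level penalties and do not certify each particular task. They require reruns to follow the deployment law. The budget counts reruns, so it does not exploit differences in their lengths. The worst-case candidates in our lower bounds are not nested. We have not optimized constants, our bounds differ by a factor $\log(1/\delta)$, and we report no experiments.

## Appendix A Theory

### A.1 Proof of Lemma 1: Duration of a Race

Let $S_0=0$ and $M_j=\max_{0\le i\le j}S_i$. Reversing the first $j\ge1$ increments gives
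$$\mathbb P(\tau>j)=\mathbb P\Big(S_j>\max_{i<j}S_i\Big)=\mathbb E(M_j-M_{j-1}).$$
The last equality holds because every new record exceeds the previous one by exactly one. Summing over $j$ gives $\mathbb EW=1+\mathbb EM_{N-1}$.

Write $x=m-\theta$. Then $\mathbb EW\ge1+(N-1)x_+\ge Nx_+$, which is the lower bound.

For the upper bound we use Kingman's inequality [10]: a random walk from zero whose steps have mean $-h<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2h)$. Apply it to $S_j-j(x+h)$, with $\sigma^2\le m+\theta$. For every $h>0$, this gives
$$\mathbb EW\le1+N(x+h)_++\frac{m+\theta}{2h}.\tag{3}$$
Put $d=\theta-\alpha$, $\Delta=\max\{d,\varepsilon\}$, $h=\Delta/2$ and $z=(2m-\alpha-\theta)_+$. Then $x+h\le z/2+(\Delta-d)/2$.

If $\Delta>d$, then $\Delta=\varepsilon$, and $N\varepsilon\le1+\alpha/\varepsilon=\omega(\theta)$. Hence in all cases
$$N(x+h)_+\le Nz/2+\omega(\theta)/2.$$
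Also $m+\theta\le2\alpha+3d/2+z/2$. Since $\Delta\ge1/N$, the last term in (3) is at most $2\alpha/\Delta+3/2+Nz/2$. Adding the terms gives $\mathbb EW\le3\omega(\theta)+Nz$. ∎

### A.2 Proof of Theorem 2: Budget, Coverage and Tightness

Let $\mathbb E_t$ condition on everything before the audit of task $t$, including $P_t$. Integrating Lemma 1 against $\lambda\nu$ gives
$$\lambda N\varphi(m_t)\le\mathbb E_tW_t\le\frac\rho8+\lambda N\bar\varphi(2m_t-\alpha).\tag{4}$$
This also holds when $U_t=\infty$, since then $m_t=W_t=0$.

**Budget.** Let $\Phi_t=g^{-1}\log A_t$ if $g>0$, and $\Phi_t=\sum_kw_t^k$ if $g=0$. Then $\Phi_t\ge0$ and $\Phi_1\le4\kappa$.

When $U_t$ is finite, the total weight changes by exactly $y_tA_t$. When $U_t=\infty$, we have $y_t>0$, and the change is at most $y_tA_t$. In both cases $\Phi_{t+1}\le\Phi_t+y_t$. Therefore
$$0\le\Phi_{t+1}\le4\kappa+\frac{\rho t-\sum_{i\le t}W_i}{2N\ell}.\tag{5}$$
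It follows that $\sum_tW_t\le\rho T+8\kappa N\ell\le B$.

**Coverage.** By (4) and the budget bound,
$$\mathbb E\mathcal E_\varphi\le\frac B{\lambda NT}=48r.$$
For the high-probability bound, use $0\le W_t\le N$ to obtain
$$\mathbb E_te^{-W_t/N}\le\exp\{-(1-e^{-1})\mathbb E_tW_t/N\}.$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta$,
$$(1-e^{-1})\sum_t\mathbb E_tW_t\le B+N\ell\le1.1B.$$
Here we used $\kappa\ge\log2$. On this event $\sum_t\mathbb E_tW_t\le2B$, and (4) gives $\mathcal E_\varphi\le96r$.

**Tightness.** Fix $k$ and drop its superscript from $w_t$ and $s_t$. Write $f_t=\bar\varphi(2m_t^k-\alpha)$. If $s_t>0$, then $U_t\ge U_t^k$, so $m_t\le m_t^k$. Thus (4) gives
$$s_t\mathbb E_tW_t\le s_t\rho/8+\lambda Nf_t.$$
We have
$$1+s_ty_t\ge\Big(1+\frac{s_t\rho}{2N\ell}\Big)\Big(1-\frac{s_tW_t}{2N\ell}\Big).$$
We bound the two factors separately. For $0\le u\le1/4$, we have $\log(1+u)\ge3u/4$. For $0\le u\le1/(2\ell)$, convexity and $(1-1/(2\ell))^\ell\ge1/2$ give $(1-u)^{-\ell}\le1+2\ell u$. Consequently
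$$\mathbb E_t\Big(\frac{w_t}{w_{t+1}}\Big)^\ell\le e^{-3s_t\rho/(8N)}\Big(1+\frac{s_t\mathbb E_tW_t}N\Big)\le\exp\Big(-\frac{s_t\rho}{4N}+\lambda f_t\Big).$$
So the process
$$(e/w_t)^\ell\exp\Big\{\sum_{i<t}\Big(\frac{s_i\rho}{4N}-\lambda f_i\Big)\Big\}$$
is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $e^\ell$ with probability at least $1-\delta$. On that event, for all $t$,
$$\frac\rho{4N}\sum_{i<t}s_i<\ell\log w_t+\lambda\sum_{i<t}f_i.\tag{6}$$

If $O_k=0$, there is nothing to prove. Otherwise let $t$ be the last round with $U_t>U_t^k$. Every such round has $s_i=1$, so $\sum_{i<t}s_i\ge O_k-1$. The choice of $U_t$ implies $w_t<A_t$. By (5),
$$\ell\log w_t\le\ell g\Phi_t\le4g\kappa\ell+\frac{g\rho T}{2N}.$$
Substituting into (6) and using $16\kappa\ell N\le B=2\rho T$, we obtain
$$O_k-1<4gT+\frac{4N\lambda}\rho\sum_if_i=\gamma T+\frac1{6r}\sum_if_i.$$
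For a valid candidate every $f_i$ is zero. Since $\gamma T$ is an integer, $O_k\le\gamma T$.

**The size of $r$.** If $N\le1/\alpha$, then $\omega\le2$ and $Nr\le4\varphi(1)$.

Otherwise $\varepsilon=\sqrt{\alpha/N}<\alpha$. For $d\ge0$, direct integration gives
$$\frac1{\max\{d,\varepsilon\}}\le2\int_\varepsilon^\infty\frac{(x-d)_+}{x^3}\,dx\le2\int_\varepsilon^\alpha\frac{(x-d)_+}{x^3}\,dx+\frac2\alpha.$$
Integrate over $\nu$ with $d=\theta-\alpha$. Since $\bar\varphi=\varphi$ on $[0,2\alpha]$,
$$Nr\le3|\nu|+2\alpha\int_\varepsilon^\alpha\frac{\varphi(\alpha+x)}{x^3}\,dx.$$
In both cases $r\le6\mathcal R_\varphi(N)$. Finally, $B/(32\kappa\ell)\le N\le B/\kappa$, so $\mathcal R_\varphi(N)\le32\ell\,\mathcal R_\varphi(B/\kappa)$. ∎

### A.3 Proof of Theorem 3: Minimax Law

The upper bound is Theorem 2. For the lower bound, we first show that every sampling strategy overlooks some form of undercoverage.

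**Lemma 8 (A hidden alternative).** *Consider a randomized adaptive strategy that makes at most $n\ge1$ flips in total among finitely many coins. There is a law $\pi$ on $[\alpha,1]$ with $\int\varphi\,d\pi\ge c\,\mathcal R_\varphi(n)$ and the following property. The strategy's views, including its own randomness, are within total variation $1/4$ when all biases equal $\alpha$ and when they are i.i.d. from $\pi$.*

*Proof.* First let $\pi$ put mass $1/(4n)$ at $1$ and the rest at $\alpha$. The strategy touches at most $n$ coins, so a coupling bounds the distance by $1/4$. This choice gives $\int\varphi\,d\pi=\varphi(1)/(4n)$. It remains to obtain the integral term in (2) when $n>1/\alpha$.

Put $\eta=\sqrt{\alpha/n}$ and $v=\alpha(1-\alpha)\ge3\alpha/4$. All expectations below are taken with every bias equal to $\alpha$. Let $n_i$ be the number of flips of coin $i$. Let $M_i\ge0$ be the running maximum of the sum of $\xi-\alpha$ over those flips. Doob's inequality gives $\sum_i\mathbb EM_i^2\le4vn$. Define
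$$h(x)=\sum_i\mathbb P\big(M_i>(v\log2)/x\big).$$
By Tonelli's theorem,
$$\alpha\int_0^\infty\frac{h(x)}{x^3}\,dx=\frac{\alpha\sum_i\mathbb EM_i^2}{2v^2\log^22}\le6n.\tag{7}$$

Fix $x\in[\eta,\alpha]$ and $q\le1/2$. Let $\pi$ put mass $q$ at $\alpha+x$ and the rest at $\alpha$. Let $\Lambda_i$ be the final likelihood ratio of bias $\alpha+x$ to bias $\alpha$ on coin $i$. The running ratio is a mean-one martingale. Each flip of that coin multiplies it by $1+x(\xi-\alpha)/v\le2$.

The likelihood ratio of the whole view is $\prod_i(1+q(\Lambda_i-1))$. Since $\mathbb E\Lambda_i=1$, the Kullback–Leibler divergence from the null view to the alternative view is
$$\mathrm{KL}=\sum_i\mathbb E\psi\big(q(\Lambda_i-1)\big),\qquad\psi(u)=u-\log(1+u).$$
For $u\ge-1/2$, we have $\psi(u)\le\min\{u^2,|u|\}$.

Let $E_i$ be the event that the running ratio ever exceeds $2$, and let $\Lambda_i^*\le4$ be the ratio stopped at that time. Orthogonality of martingale increments gives
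$$\mathbb E(\Lambda_i^*-1)^2\le4x^2\,\mathbb En_i/v.$$
Optional stopping gives
$$\mathbb E\big[|\Lambda_i-1|\mathbf 1_{E_i}\big]\le\mathbb E\big[(\Lambda_i^*+1)\mathbf 1_{E_i}\big]\le5\,\mathbb P(E_i).$$
Moreover, $\log(1+u)\le u$ shows that $E_i$ implies $M_i>(v\log2)/x$. Use the quadratic bound on $\psi$ outside $E_i$ and the linear bound on $E_i$. This yields
$$\mathrm{KL}\le6(qx/\eta)^2+5qh(x).$$
Choose $q=q(x)=1/\{50(x/\eta+h(x))\}$. Then $\mathrm{KL}\le1/8$, and Pinsker's inequality bounds the total variation by $1/4$.

Let $Q=\sup_{x\in[\eta,\alpha]}q(x)\varphi(\alpha+x)$. By (7),
$$\alpha\int_\eta^\alpha\frac{\varphi(\alpha+x)}{x^3}\,dx\le50Q\Big(\frac\alpha{\eta^2}+6n\Big)=350\,nQ.$$
Choose $x$ nearly attaining $Q$, and take the better of the two constructions. ∎

**Candidates.** Let $b=\min\{K,\lfloor1/(32\gamma)\rfloor\}$, with $b=K$ if $\gamma=0$. Put $s=\lfloor\log_2(1+K/b)\rfloor\ge1$ and $L=bs$. Then
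$$\kappa/128\le L\le\kappa/\log2\le T.$$
For the first inequality, either $b=K$ and $L=K\ge\kappa$, or $b\ge1/(64\gamma)$ and $s\ge\frac12\log(1+\gamma K)$. The second follows because $u\log(1+K/u)$ increases in $u$, with limit $K$.

Form $L$ consecutive segments of $H=\lfloor T/L\rfloor$ tasks, so that $LH\ge T/2$. Group them into $b$ blocks of $s$ segments. For each nonempty subset of each block, create a candidate that issues $1$ on those segments and $2$ elsewhere. This uses $b(2^s-1)\le K$ candidates. Fill the remaining places with copies.

**Tasks.** Contexts are uninformative. Task $t$ takes time $2$ with probability $p_t$ and time $1$ otherwise. Tasks outside the segments have $p_t=0$. Each segment $j$ is independently *null* or *alternative*, with equal probabilities. In a null segment $p_t=\alpha$. In an alternative segment the $p_t$ are i.i.d. from a law $\pi_j$.

Fix a tight method and set $n=\lceil2048B/\kappa\rceil\ge16B/L$. Let $F_j$ be the event that, during segment $j$, the method requests more than $n$ reruns of that segment's tasks.

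We choose the laws $\pi_j$ inductively. Given $\pi_1,\dots,\pi_{j-1}$, consider the method during segment $j$, stopped just before its $(n+1)$-th such rerun. This is a strategy as in Lemma 8, with the earlier tasks and their runs treated as private randomness. Let $\pi_j$ be the law supplied by the lemma.

**Tightness forces low bounds.** Call round $t$ *high* if $U_t\ge2$, and *low* otherwise. If a block contains null segments, the candidate corresponding to exactly those segments is valid. Every high round in those segments exceeds it. So the expected number of high rounds in null segments is at most
$$b(\gamma T+\delta sH)\le LH\big(\tfrac1{16}+\tfrac1{10}\big).$$
Averaged over the $LH$ rounds, $\mathbb P(t\text{ high}\mid\text{its segment is null})$ is therefore at most $0.325$.

At most $B/n\le L/16$ of the events $F_j$ occur. Hence the average over $j$ of $\mathbb P(F_j\mid j\text{ alternative})$ is at most $1/8$. For $t$ in segment $j$, Lemma 8 gives
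$$\mathbb P(t\text{ high}\mid j\text{ alternative})\le\mathbb P(t\text{ high}\mid j\text{ null})+\tfrac14+\mathbb P(F_j\mid j\text{ alternative}).$$
The left side thus averages at most $0.7$.

In a low round, $m_t\ge p_t$. Given that its segment is alternative, $p_t$ is independent of $U_t$, because the bound precedes every run of task $t$. Therefore
$$\mathbb E\mathcal E_\varphi\ge\frac{LH}T\cdot\frac12\cdot0.3\cdot c\,\mathcal R_\varphi(n)\ge c'\,\mathcal R_\varphi(B/\kappa).$$
The last step uses $B/\kappa\le n\le2049B/\kappa$. Some fixed stream attains at least this average. ∎

### A.4 Proof of Theorem 4: The Marginal Rate

For $\varphi(m)=(m-\alpha)_+$, formula (2) is of order $\sqrt{\alpha/n}+1/n$. The individual deficit dominates the marginal deficit, so Theorem 2 gives both upper bounds. It remains to bound the marginal deficit from below.

Use $L=\max\{1,K-1\}$ segments of length $\lfloor T/L\rfloor$. Candidate $j\le L$ issues $1$ in segment $j$ and $2$ elsewhere. If $K\ge2$, candidate $K$ always issues $2$. Set
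$$n=\lceil8B/L\rceil\le17B/K,\qquad x=\tfrac1{100}\max\{\sqrt{\alpha/n},1/n\}.$$

A task with parameter $p$ takes time $1$ with probability $1-p$. Given that it takes longer, its time is $\infty$ with probability $\alpha/(\alpha+x)$ and $2$ otherwise. Tasks outside the segments take time $\infty$ with probability $\alpha$ and time $1$ otherwise.

Let $\mathcal S$ be the stream with $p=\alpha+x$ in every segment. Let $\mathcal S_j$ differ from it only by having $p=\alpha$ in segment $j$. Candidate $j$ is valid on $\mathcal S_j$. On $\mathcal S$, every finite bound has $m_t\ge\alpha$, and every bound at most $1$ within a segment has $m_t\ge\alpha+x$.

Define $F_j$ as in A.3, and stop the method at the end of segment $j$ or just before $F_j$ occurs. The divergence between its views under $\mathcal S_j$ and $\mathcal S$ is at most
$$n\,\mathrm{kl}(\alpha,\alpha+x)\le\frac{2nx^2}{\alpha+x}\le\frac1{50}.$$
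The total variation is thus at most $1/10$. By tightness on $\mathcal S_j$,
$$\mathbb P_{\mathcal S}(\text{some bound in segment }j\text{ exceeds }1)\le\delta+\tfrac1{10}+\mathbb P_{\mathcal S}(F_j).$$
At most $L/8$ of the events $F_j$ occur, so these probabilities average at most $0.325$. By Markov's inequality, with probability at least $0.35$, at least half the segments have all their bounds at most $1$.

If $K=1$, this event already excludes infinite bounds. If $K\ge2$, candidate $K$ is valid on $\mathcal S$, so an infinite bound occurs with probability at most $\delta$. With probability at least $1/4$, the marginal deficit is therefore at least $x/4$. ∎

### A.5 Proof of Proposition 5: Simpler Designs

Use tasks with times in $\{1,2\}$ as in A.3, and a single candidate that always issues $1$. Compare i.i.d. parameters $p_t\sim\pi_0$ and $p_t\sim\pi_1$, where $\pi_0$ is supported on $[0,\alpha]$. Suppose the method's two views are within total variation $d$. By tightness, each round under $\pi_1$ has $U_t\le1$ with probability at least $0.9-d$. Since $p_t$ is independent of $U_t$, the expected deficit under $\pi_1$ is at least
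$$(0.9-d)\int(p-\alpha)_+\,d\pi_1(p).\tag{8}$$

For part 1, let $\pi_0$ be the point mass at $\alpha$ and $\pi_1=\mathrm{Bernoulli}(\alpha)$. Then $d=0$.

For part 2, at most $n=\lfloor B/J\rfloor$ tasks are rerun. Moving mass $1/(4n)$ from $\alpha$ to $1$ gives a lower bound $c/n$ through (8).

Next fix $x\le\alpha/(2j)$. Place mass $2^{1-j}\binom ji$ at $\alpha+x-ix$ for $0\le i\le j$. Assign the odd indices to $\pi_0$ and the even indices to $\pi_1$. The two laws of one task's $J$ reruns differ by $2^{1-j}$ times a $j$-th finite difference of $p\mapsto\mathrm{Bernoulli}(p)^{\otimes J}$.

The $j$-th derivative of this density, divided by the density, is $j!$ times the $j$-th elementary symmetric polynomial in the variables $(\xi_i-p)/(p(1-p))$. These variables are independent and centered. By Cauchy–Schwarz, the derivative has $L^1$ norm at most
$$j!\binom Jj^{1/2}\big(p(1-p)\big)^{-j/2}\le(4jJ/\alpha)^{j/2},\qquad p\in[\alpha/2,1/2].$$
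Coupling task by task gives $d\le n\big(x\sqrt{4jJ/\alpha}\big)^j$. Thus $d\le1/4$ when $x$ is a sufficiently small multiple of $J^{-1/2}n^{-1/j}$, depending only on $\alpha$ and $j$. The integral in (8) equals $2^{1-j}x$. Since $J\le B/n$, the worst-case deficit is at least
$$c(\alpha,j)\max\{n^{-1},\,n^{1/2-1/j}B^{-1/2}\}\ge c(\alpha,j)B^{-j/(3j-2)}.\qquad∎$$

### A.6 Proofs of Corollary 6 and Proposition 7

**Corollary 6.** For $i\ge0$, let $I_i$ be the set of rounds in $(T2^{-i-1},T2^{-i}]$. On each nonempty $I_i$, restart `RACE` with $\gamma=0$, budget $B_i=\beta|I_i|/2$ and confidence parameter $\delta_i=\delta2^{-i-1}$. Write $\ell_i=\log(1/\delta_i)$. If $B_i<16K\ell_i$, instead issue the smallest candidate and make no reruns.

By any round $t\in I_i$, the total cost is at most $\beta T2^{-i-1}<\beta t$. A union bound gives tightness. In either case, the expected sum of deficits over $I_i$ is at most
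$$C|I_i|\sqrt{K\ell_i/B_i}\le C'\sqrt{K(\ell+i+1)T2^{-i}/\beta}.$$
Sum over $i$ and divide by $T$. ∎

**Proposition 7.** Give every task, including a fresh task $n+1$, infinite sequences of reruns and reference coins. If a race has ended at some level, it has also ended at every higher level. Let $Z_i$ be the smallest level at which the race for task $i$ ever ends. The $Z_i$ are i.i.d., and $\hat a\ge\max_{i\le n}Z_i$.

Letting $N\to\infty$ in the lower bound of Lemma 1 gives $\mathbb P(\tau=\infty)\ge(m-\alpha)_+$. Hence $D(a)\le\mathbb P(Z_{n+1}>a)$. Since $Z_{n+1}$ is independent of $\hat a$,
$$\mathbb ED(\hat a)\le\mathbb P\Big(Z_{n+1}>\max_{i\le n}Z_i\Big)\le\frac1{n+1}.$$

Current levels never increase. So if $\hat a>a$, every rerun went to a task whose race at level $a$ had not yet ended. Writing $\tau_i(a)$ for the duration of that race, we get $\sum_{i\le n}\min\{\tau_i(a),B\}\ge B$. Lemma 1 with $N=B$ and $\theta=\alpha$ bounds each term in expectation by $3+3\sqrt{\alpha B}+2BD(a)$. Markov's inequality completes the proof. ∎

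## Appendix B Additional Related Work

Several of our tools are classical. The race is one cycle of a cumulative-sum test [12], and the time reversal in A.1 is random-walk duality [11]. Nacu and Peres [13] use random-walk hitting probabilities to simulate piecewise linear functions of a coin's bias. Dividing effort among scales of unknown size goes back to Levin's work investment strategy; see [17]. The weight update has the form of the Prod rule [18], and predicting from a small weighted fraction of experts appears in apple tasting [19].

The tradeoff between many coins and many flips per coin is studied in [14, 15, 16]. The greedy rule in Proposition 7 resembles that of [14]. Those works seek one biased coin, or estimate the fraction of biased coins under a gap assumption. Nested simulation [21, 22] estimates a function of a conditional mean averaged over a fixed population, and [22] treats convex penalties with adaptive replication. Our problem is to choose bounds on an adversarial stream, with no gap, so that such a penalty stays small.

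Feldman and Romano [20] allocate interactions dynamically within a trajectory to improve marginal coverage. That allocation is complementary to ours, which decides how many trajectories to draw for each task.
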